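\documentclass[conference]{IEEEtran}
\usepackage{cite}
\usepackage{amsmath,amssymb}
\usepackage{booktabs}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\newcommand{\BigO}{\mathrm{O}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\E}{\mathbb{E}}

\begin{document}

\title{The exact contraction factor of\\ Randomised Contraction}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Randomised Contraction is the linear-space SQL algorithm for connected
components of B\"ogeholz, Brand and Todor. They proved that one step
keeps, in expectation, at most $3/4$ of the non-isolated vertices, and at
most $2/3$ if the vertex order is uniformly random. They left the worst
case for undirected graphs open. We prove that under a uniformly random
order it is exactly $81215/144144\approx0.5634$, and we find all extremal
graphs. We also modify the algorithm so that, under the same
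randomisation, the factor becomes $1/2$. This is optimal among rules that
map each vertex into its closed neighbourhood. The modified algorithm
finishes in $\lceil\log_2(|V|/\epsilon)\rceil$ steps with probability at
least $1-\epsilon$, which for fixed $\epsilon$ is tight for it up to an
additive constant. With affine hashing over a field of size $q$, we bound
the factors of the two algorithms by $17/25+\BigO(1/q)$ and
$2/3+\BigO(1/q)$.
\end{abstract}

\section{Introduction}

Finding connected components is a routine part of large-scale data
analysis, and the graphs concerned often reside in relational databases.
Randomised Contraction~\cite{BBT} was designed for this setting. In each
step it orders the vertices at random, replaces every vertex by the first
member of its closed neighbourhood, and discards isolated vertices. A
step takes a fixed number of SQL queries.

The guarantee on the number of steps comes from the \emph{contraction
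factor}: the expected fraction of vertices that survive a step, in the
worst case over all graphs without isolated vertices. Theorem~1
of~\cite{BBT} bounds it by $3/4$. Theorem~2 of that paper gives $2/3$ for
\emph{full randomisation}, meaning a uniformly random order. The latter
bound is tight for directed graphs, but the algorithm runs on undirected
ones. For these, \cite{BBT} poses the worst case as an open question and
exhibits a graph that attains
\[
\gamma^*=\frac{81215}{144144}=0.5634296\ldots
\]

This paper answers the question and strengthens both theorems, in the
following ways.

\begin{LaTeXdescription}
\item[The exact factor.] Under full randomisation the contraction factor
is $\gamma^*$. A connected graph attains it precisely when it is a cycle
of length at least five with three leaves attached to each vertex
(Theorem~\ref{T:main}).

\item[An optimal rule.] A different treatment of leaves lowers the factor
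under full randomisation to $1/2$. No choice of representatives from
closed neighbourhoods does better (Theorem~\ref{T:half}). For a fixed
failure probability, the resulting algorithm takes $\log_2|V|\pm\BigO(1)$
steps in the worst case (Theorem~\ref{T:time}).

\item[Limited randomness.] For the affine hash functions used
in~\cite{BBT}, over a field of size $q$, the bound $3/4$ improves to
$17/25+\BigO(1/q)$ (Theorem~\ref{T:affine}). Over large fields,
polynomials of sufficiently large constant degree come arbitrarily close
to the bounds for full randomisation (Theorem~\ref{T:poly}).
\end{LaTeXdescription}

\begin{table}
\caption{Upper bounds on the contraction factor $\gamma$}
\label{Table:summary}
\centering
\begin{tabular}{lll}
\toprule
 & Full randomisation & Affine hashing\\
\midrule
Original rule~\cite{BBT} & $2/3$ (1.71) & $3/4$ (2.41)\\
Original rule, this paper & $\gamma^*$ (1.21), exact & $17/25$ (1.80)\\
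Leaf rule, this paper & $1/2$ (1.00), exact & $2/3$ (1.71)\\
\bottomrule
\noalign{\vskip3pt}
\multicolumn{3}{l}{In brackets: the coefficient of $\log_2|V|$ in the step bound.}\\
\multicolumn{3}{l}{Terms $\BigO(1/q)$ are omitted.}
\end{tabular}
\end{table}

Table~\ref{Table:summary} collects the bounds. They improve the leading
constant in the bound on the number of steps, whose order remains
logarithmic.

Section~\ref{S:related} reviews earlier work and Section~\ref{S:problem}
fixes notation. Section~\ref{S:simple} explains why direct estimates fall
short. Section~\ref{S:new} introduces the leaf rule, and
Section~\ref{S:performance} analyses both algorithms. After the
conclusions, Appendix~\ref{A:integrals} proves two estimates on integrals
and Appendix~\ref{A:fields} treats hashing over finite fields.

\section{Related work}\label{S:related}

The closest work is that of B\"ogeholz, Brand and Todor~\cite{BBT}. The
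algorithm and the lower bound $\gamma^*$ are theirs; their example is the
five-cycle with three leaves at each vertex. We know of no later
improvement to their upper bounds.

{\L}\k{a}cki, Mirrokni and W{\l}odarczyk~\cite{LMW} study
LocalContraction, in which a vertex takes the minimum within distance
two, and prove a factor of $3/4$. Each of its labels is the minimum of
some closed neighbourhood, so Theorem~\ref{T:main} lowers that bound to
$\gamma^*$ as well. Their TreeContraction halves the number of vertices in
each phase. However, it merges whole trees, for which they use
$\BigO(\log\log|V|)$ rounds of pointer jumping per phase or a distributed
hash table. Liu and Tarjan~\cite{LT} analyse other simple algorithms with
logarithmically many steps.

In the Massively Parallel Computation model, work begun by Andoni et
al.~\cite{Andoni} has led to linear-space algorithms with
$\BigO(\log\mathrm{diam}(G)+\log\log|V|)$ rounds, both
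randomised~\cite{Behnezhad} and deterministic~\cite{CC}. These are
asymptotically faster than the algorithms considered here when the
diameter is small. As a function of $|V|$ alone their worst-case bound is
still logarithmic. The one-versus-two-cycles conjecture asserts that this
order cannot be improved with strongly sublinear memory per machine
(see~\cite{LMW,Behnezhad}).

The surviving vertices form a dominating set. Ore~\cite{Ore} showed that
a graph without isolated vertices has a dominating set of size at most
$|V|/2$, and our leaf rule meets this bound in expectation by a local
choice. On a path, the surviving vertices are the \emph{minimizers} used
in string sampling~\cite{SWA,Roberts}. We borrow the standard calculation
of their density when we treat paths and cycles. Our other tools are
Harris's inequality~\cite{Harris} and the classical method of
discharging.

\section{Problem description}\label{S:problem}

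Let $G=\langle V,E\rangle$ be a finite simple undirected graph on $n$
vertices, none of them isolated. Loops and repeated edges in an input
table can be removed at the start, and an isolated vertex is a finished
component. Write $N[v]$ for the closed neighbourhood of $v$.

Given distinct values $h(v)$, the \emph{original rule} assigns to $v$ the
representative
\[
r(v)=\argmin_{w\in N[v]}h(w).
\]
The contracted graph has vertex set $r(V)$, and an edge $r(v)r(w)$
whenever $vw\in E$ and $r(v)\ne r(w)$. Its isolated vertices are set
aside, and the step is repeated with fresh randomness until no edge is
left. Composing the maps $r$ labels the components.

We write $R=|r(V)|$, so the contraction factor is $\sup_G\E(R)/n$. Unless
stated otherwise, the $h(v)$ are independent and uniform in $[0,1]$. This
is the random reals method of~\cite{BBT}, and it gives full
randomisation.

A \emph{leaf} is a vertex of degree one. All other vertices are
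\emph{inner}, and an inner vertex adjacent to a leaf is a \emph{support}.
We denote by $p(v)$ the probability that $v\in r(V)$ under the original
rule. For that rule, $\E(R)=\sum_v p(v)$.

\section{Simple solution attempts}\label{S:simple}

One might hope to prove $p(v)\le\gamma^*$ for every vertex. This is
false: the centre of a star with $k$ leaves has $p(v)=k/(k+1)$.

A second attempt is to average over each support together with its
leaves. This works for stars, but not in general. In a tree, take a
support with three leaves and two further neighbours, each of degree
four. The support and its leaves contribute $9/4+2/280-1/1980>4\gamma^*$
to $\E(R)$.

Such an excess has to be passed on to neighbouring groups. We do this
with a potential $f$ that depends only on the degree. An edge between
inner vertices of degrees $d$ and $e$ gives the former an allowance of
$f(e)-f(d)$ and the latter an allowance of $f(d)-f(e)$. Over the whole
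graph these allowances cancel.

\section{The new algorithm}\label{S:new}

\subsection{The leaf rule}

Under the original rule a leaf survives half of the time, although its
neighbour could always represent it. The \textbf{leaf rule} removes this
waste:
\begin{quote}
Every support represents itself and all its leaves. Every other vertex
follows the original rule.
\end{quote}
In particular, both ends of an isolated edge follow the original rule and
choose the same representative.

Correctness needs only $r(v)\in N[v]$. Every edge of $G$ is mapped to an
edge or a single vertex, and every new edge joins two vertices that are
connected in $G$. Hence $v$ and $w$ are connected before the step exactly
when $r(v)$ and $r(w)$ are connected after it.

\subsection{SQL implementation}

The original representatives are computed by grouping the symmetric edge
table by its first column. The same query can return each vertex's degree
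and one of its neighbours. A self-join of the result pairs each leaf with
its neighbour and identifies the supports, after which their
representatives are overwritten. The leaf rule thus adds a fixed number
of operations on tables with at most one row per vertex. It adds no pass
over the edge table to a step.

\section{Performance analysis}\label{S:performance}

\subsection{Local estimates}

Throughout, $D=(e_1,\dots,e_c)$ denotes a possibly empty list of integers
$e_i\ge2$, and $(D,e)$ is this list with $e$ appended. For an integer
$k\ge0$ define
\begin{align*}
b_k(D)&=\int_0^1(1-x)^k\Bigl(1-\prod_i(1-x^{e_i})\Bigr)\,dx,\\
\beta_k(e)&=\int_0^1(1-x)^kx^e\,dx=\frac{k!\,e!}{(k+e+1)!}.
\end{align*}

\begin{lemma}\label{L:local}
Every leaf has $p(v)=1/2$. Let $v$ be an inner vertex of degree $d$ with
$k$ leaves, and let $D$ list the degrees of its inner neighbours. If
$k\ge1$, then
\begin{equation}\label{E:support}
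p(v)\le\frac{k}{k+1}+b_k(D).
\end{equation}
If $k=0$, then both of the following hold:
\begin{align}
p(v)&\le b_0(D,d),\label{E:plain}\\
p(v)&\le\frac1{d+1}+\sum_i\Bigl(\frac1{e_i+1}-\frac1{e_i+d}\Bigr).
\label{E:union}
\end{align}
\end{lemma}

\begin{IEEEproof}
A leaf is a representative exactly when it precedes its neighbour.

For an inner vertex $v$, condition on $h(v)=1-x$. The other vertices then
follow $v$ independently, each with probability $x$. For $u\in N[v]$, the
event $r(u)=v$ says that all $\deg(u)$ vertices of $N[u]\setminus\{v\}$
follow $v$. It is an increasing event of probability $x^{\deg(u)}$.

Harris's inequality~\cite{Harris} states that, for independent binary
variables, the probability of an intersection of decreasing events is at
least the product of their probabilities. The conditional probability
that nobody chooses $v$ is therefore at least
$\prod_{u\in N[v]}(1-x^{\deg(u)})$. Integrating gives~\eqref{E:plain}.

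If $v$ has a leaf, then $r(v)=v$ implies that the leaf chooses $v$ too.
We may then omit the event for $u=v$ before applying Harris's inequality.
The product becomes $(1-x)^k\prod_i(1-x^{e_i})$, which
gives~\eqref{E:support}.

Finally, $\Pr(r(v)=v)=1/(d+1)$. For a neighbour $u$ of degree $e$,
\[
\Pr(r(u)=v,\ r(v)\ne v)=\frac1{e+1}-\frac1{|N[u]\cup N[v]|},
\]
and $|N[u]\cup N[v]|\le e+d$. A union bound gives~\eqref{E:union}.
\end{IEEEproof}

To separate the contributions of the neighbours, we bound the product
from below by a linear expression.

\begin{lemma}\label{L:linear}
Let $s\ge2$ and $m\ge0$ be integers and let $0\le x<1$. Put
$\mu=(1-x^s)^m$ and $\lambda=\mu(1+mx^s)$. For every list $D$,
\[
\prod_i(1-x^{e_i})\ge
\lambda-\lambda\sum_{e_i<s}x^{e_i}-\mu\sum_{e_i\ge s}x^{e_i}.
\]
\end{lemma}

\begin{IEEEproof}
Put $y=x^s$. We first show that $\prod(1-z_i)\ge\lambda-\mu\sum z_i$ for
any finite family of numbers $z_i\in[0,y]$. Both sides are affine in each
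$z_i$, so it suffices to consider $z_i\in\{0,y\}$. If $j$ of them equal
$y$, the claim reads $(1-y)^{j-m}\ge1-(j-m)y$. This is Bernoulli's
inequality, which holds for every integer exponent.

Let $P$ and $Q$ be the products of $1-x^{e_i}$ over $e_i\ge s$ and over
$e_i<s$, respectively. By the claim,
$PQ\ge\lambda Q-\mu Q\sum_{e_i\ge s}x^{e_i}$. Now use
$1-\sum_{e_i<s}x^{e_i}\le Q\le1$.
\end{IEEEproof}

\subsection{Contraction under the original rule}

Set $a=0.0034$ and define the potential
\[
f(2)=\frac1{20},\quad f(3)=\frac1{60},\quad
f(e)=\frac{a}{e-3}\ \ (e\ge4).
\]
Put
\begin{align*}
\Delta_k(D)&=b_k(D)-\sum_i f(e_i),\\
A_k&=(k+1)\gamma^*-\frac k2-\frac{k}{k+1}.
\end{align*}
Then $A_1>0.1268$, $A_2>0.0236$ and $A_3=67/18018$. Also, $A_k$ is
strictly increasing for $k\ge3$, because
\[
A_{k+1}-A_k=\gamma^*-\frac12-\frac1{(k+1)(k+2)}.
\]
The next two lemmas concern integrals only and are proved in
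Appendix~\ref{A:integrals}.

\begin{lemma}\label{L:few}
Every list $D$ satisfies $\Delta_0(D)\le0.523$, $\Delta_1(D)\le0.109$ and
$\Delta_2(D)\le0.018$.
\end{lemma}

\begin{lemma}\label{L:three}
Every list $D$ satisfies $\Delta_3(D)\le A_3-a$, with equality only for
$D=(5,5)$.
\end{lemma}

They show that the allowances of Section~\ref{S:simple} suffice.

\begin{lemma}\label{L:discharge}
Let $v$ be an inner vertex of degree $d$ with $k$ leaves, whose inner
neighbours have degrees $D=(e_1,\dots,e_c)$. Then
\begin{equation}\label{E:discharge}
p(v)+\frac k2\le(k+1)\gamma^*+\sum_{i=1}^c\bigl(f(e_i)-f(d)\bigr).
\end{equation}
The inequality is strict unless $k=3$ and $D=(5,5)$.
\end{lemma}

\begin{IEEEproof}
We have $d=k+c$. For $k\ge1$, by~\eqref{E:support} it suffices to bound
$T=\Delta_k(D)+cf(d)$ by $A_k$, strictly outside the exceptional case.

\emph{Case $k\ge3$.} Here $cf(k+c)\le a$ and $\Delta_k(D)\le\Delta_3(D)$.
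Lemma~\ref{L:three} gives $T\le A_3\le A_k$. Equality requires $k=3$ and
$D=(5,5)$.

\emph{Case $k=2$.} The values of $\beta_2$ at $2,3,4,5$ are $1/30$,
$1/60$, $1/105$, $1/168$, and $\beta_2$ is decreasing. Hence
$\beta_2(e)-f(e)\le0.0062$ for all $e\ge2$. Since
$b_k(D)\le\sum_i\beta_k(e_i)$, for $c=0,1,2$ we obtain $T\le0$,
$T\le0.0229$ and $T\le0.0192$, respectively. For $c\ge3$,
Lemma~\ref{L:few} gives $T\le0.018+3a/2=0.0231$. All these bounds are
below $A_2$.

\emph{Case $k=1$.} From $\beta_1(2)=1/12$, $\beta_1(3)=1/20$ and
$\beta_1(4)=1/30$ we get
\begin{equation}\label{E:thirty}
\beta_1(e)-f(e)\le1/30\qquad(e\ge2).
\end{equation}
Thus $T\le1/12$ for $c=1$ and $T\le1/10$ for $c=2$. For $c\ge3$,
Lemma~\ref{L:few} gives $T\le0.109+3a=0.1192$. All these bounds are below
$A_1$.

\emph{Case $k=0$.} We must show that $T'=p(v)-\sum_if(e_i)+df(d)$ is less
than $\gamma^*$. If $d=2$, the summands in~\eqref{E:union} are
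$\beta_1(e_i)$, so~\eqref{E:thirty} gives
\[
T'\le\tfrac13+\tfrac2{30}+\tfrac2{20}=0.5.
\]
If $d=3$, the summand for degree $e$ is $2/((e+1)(e+3))\le f(e)+1/12$, so
\[
T'\le\tfrac14+\tfrac3{12}+\tfrac3{60}=0.55.
\]
If $d\ge4$, then~\eqref{E:plain} and Lemma~\ref{L:few} give
\[
T'\le\Delta_0(D,d)+(d+1)f(d)\le0.523+5a=0.54.
\]
This covers all cases.
\end{IEEEproof}

Summing these inequalities yields our main result.

\begin{theorem}\label{T:main}
Let $G$ be a simple undirected graph with $n$ vertices, none isolated.
Under the original rule with full randomisation,
\[
\E(R)\le\frac{81215}{144144}\,n.
\]
Equality holds if and only if every component of $G$ is a cycle of length
at least five with three leaves attached to each cycle vertex.
\end{theorem}

\begin{IEEEproof}
An isolated edge contributes $1<2\gamma^*$ to $\E(R)$. The remaining
vertices are partitioned into groups, each consisting of an inner vertex
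and its leaves. The left side of~\eqref{E:discharge} is the contribution
of one group. When we sum over the groups, the two terms belonging to
each edge between inner vertices cancel. This proves the bound.

Equality requires that there be no isolated edge and that every inner
vertex have three leaves and two inner neighbours. Every component is
then a cycle with three leaves at each vertex.

Let $v$ be a vertex of such a cycle, with cycle neighbours $u$ and $w$.
The sets $N[u]\setminus\{v\}$ and $N[w]\setminus\{v\}$ have five elements
each and contain no leaf of $v$. If their union has $j$ elements, then
\[
p(v)=\frac34+\int_0^1(1-x)^3(2x^5-x^j)\,dx.
\]
For cycle length at least five we have $j=10$, so
\[
p(v)+\frac32=\frac94+\frac1{252}-\frac1{4004}=4\gamma^*.
\]
For lengths three and four we have $j<10$, and the value is strictly
smaller.
\end{IEEEproof}

\subsection{Contraction under the leaf rule}

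We first show that, without leaves, the original rule already halves the
graph.

\begin{lemma}\label{L:mindeg}
If $G$ has minimum degree at least two, the original rule gives
$\E(R)\le n/2$.
\end{lemma}

\begin{IEEEproof}
We use the potential $g(e)=24/(35(e+1)^2)$. As before, it suffices to
prove
\begin{equation}\label{E:half}
p(v)\le\frac12+\sum_{i=1}^d\bigl(g(e_i)-g(d)\bigr)
\end{equation}
for a vertex $v$ whose neighbours have degrees $e_1,\dots,e_d$.

For integers $e\ge2$,
\[
g(e)+\frac1{140}-\beta_1(e)=\frac{(e-2)(e-3)(e+9)}{140(e+1)^2(e+2)}\ge0.
\]
If $d=2$, then~\eqref{E:union} therefore gives
$p(v)\le1/3+1/70+g(e_1)+g(e_2)$. This is~\eqref{E:half}, because
$g(2)=8/105$.

For $d\ge3$, put
\[
K(e)=\int_0^1(1-x^2)^2x^e\,dx=\frac8{(e+1)(e+3)(e+5)}.
\]
The inequality $K(e)\le g(e)$ is equivalent to $(e-2)(3e-5)\ge0$, so it
holds for $e\ge2$. Apply Lemma~\ref{L:linear} with $s=m=2$
to~\eqref{E:plain}. Since $1-K(0)-2K(2)=11/35$, we obtain
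\[
p(v)\le\frac{11}{35}+(d+1)g(d)+\sum_i\bigl(g(e_i)-g(d)\bigr).
\]
As $(d+1)g(d)\le6/35$, this implies~\eqref{E:half}.
\end{IEEEproof}

\begin{theorem}\label{T:half}
Let $G$ be a simple undirected graph with $n$ vertices, none isolated.
Under the leaf rule with full randomisation, $\E(R)\le n/2$. For every
even $n$ there is a connected graph on which every map with
$r(v)\in N[v]$ has $R\ge n/2$.
\end{theorem}

\begin{IEEEproof}
Let $S$ be the set of supports and $W$ the set of the other inner
vertices. The representatives outside $W$ are the supports and one end of
each isolated edge. Each support has a leaf of its own, so there are at
most $(n-|W|)/2$ of these.

Let $Y$ count the representatives in $W$. They can be chosen only by
vertices of $W$, all of whose neighbours lie in $W\cup S$. For $j\ge2$,
form a graph from $j$ disjoint copies of the subgraph induced by $W$. Add
a single copy of each support that has a neighbour in $W$, and join it to
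all copies of its neighbours in $W$.

This graph has minimum degree at least two. Under the original rule, the
choices made by any one copy of $W$ have the same joint distribution as
those made by $W$ in $G$. Lemma~\ref{L:mindeg} therefore gives
$j\,\E(Y)\le(j|W|+|S|)/2$. Letting $j\to\infty$ yields $\E(Y)\le|W|/2$,
and the upper bound follows.

For the lower bound we use the usual extremal example for Ore's theorem,
a path on $n/2$ vertices with one pendant vertex attached to each. The
pendant vertices have disjoint closed neighbourhoods, so their
representatives are distinct.
\end{IEEEproof}

\subsection{Time complexity}

\begin{theorem}\label{T:time}
Assume full randomisation, and let $0<\epsilon<1$. On any graph with $n$
vertices, with probability at least $1-\epsilon$, the algorithm finishes
within $\lceil1.21\log_2(n/\epsilon)\rceil$ steps under the original rule
and within $\lceil\log_2(n/\epsilon)\rceil$ steps under the leaf rule.
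On a cycle of length $n$, under either rule, the probability of finishing
within $t$ steps is at most $28\cdot2^t/n$.
\end{theorem}

\begin{IEEEproof}
The upper bounds follow by Markov's inequality, as in~\cite{BBT}. Let
$Z_i$ count the non-isolated vertices after $i$ steps, and let $\gamma$
be the contraction factor. Given the first $i$ steps, $Z_{i+1}$ has
expectation at most $\gamma Z_i$. Hence $\Pr(Z_t\ge1)\le\gamma^tn$. Now
apply Theorems~\ref{T:main} and~\ref{T:half}, noting that
$1/\log_2(1/\gamma^*)<1.21$.

On a cycle of length $N\ge4$ the two rules coincide. The vertices with a
given representative form an arc of at most three vertices, since a
vertex chosen by both its neighbours also chooses itself. The contracted
graph is thus a cycle or a single edge, and $R$ is the number of edges
$vw$ with $r(v)\ne r(w)$.

This event occurs exactly when the minimum of the four vertices in
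$N[v]\cup N[w]$ is neither $v$ nor $w$, so it has probability $1/2$. Each
such event is independent of all but at most six others. Therefore
$\E(R)=N/2$ and $\operatorname{Var}(R)\le7N/4$.

Let $N_i$ be the number of vertices after $i$ steps, and let $\tau$ be
the first $i$ with $N_i\le3$. Then
$X_i=2^{\min(i,\tau)}N_{\min(i,\tau)}$ is a martingale with $X_0=n$. The
conditional variance of $X_{i+1}-X_i$ is at most $7\cdot2^iX_i$, so
$\operatorname{Var}(X_t)\le7\cdot2^tn$.

We may assume $2^t\le n/6$, as the claim is trivial otherwise. Finishing
within $t$ steps implies $\tau\le t$, and hence
$X_t\le3\cdot2^t\le n/2$. By Chebyshev's inequality this has probability
at most $28\cdot2^t/n$.
\end{IEEEproof}

\subsection{Space requirements}

Under either rule the edge table never grows. If the representative maps
are composed after each step, as in the first implementation
of~\cite{BBT}, a fixed number of edge tables and vertex tables is enough.
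The space used is then linear in the input size on every run.

\section{Conclusions}

Under full randomisation, the example of B\"ogeholz, Brand and Todor is a
worst case for one step of their algorithm. Leaves are the only reason
that the contraction factor exceeds $1/2$, and treating them separately
attains this optimal value.

Two questions remain. We have not determined the exact factor for affine
hashing. Also, for the original rule with full randomisation, the
worst-case coefficient of $\log_2n$ in the number of steps is only shown
to lie between $1$ and $1.21$, because an extremal graph need not remain
extremal after contraction. We have not measured the effect of the leaf
rule on running times in a database.

\appendices

\section{Estimates on integrals}\label{A:integrals}

\begin{IEEEproof}[Proof of Lemma~\ref{L:few}]
For $k=0,1,2$ take $m=30,17,7$, respectively, and put
\[
M(e)=\int_0^1(1-x)^k(1-x^4)^mx^e\,dx.
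\]
Lemma~\ref{L:linear} with $s=4$ gives
\[
b_k(D)\le C+\sum_{e_i\le3}\bigl(M(e_i)+mM(e_i+4)\bigr)+\sum_{e_i\ge4}M(e_i),
\]
where $C=1/(k+1)-M(0)-mM(4)$. We show that each summand is at most
$f(e_i)$, so that $\Delta_k(D)\le C$.

The function $x^{e+1}(1-x^4)^{m+1}$ is nonnegative on $[0,1]$ and
vanishes at both ends. Its derivative is
\[
(1-x^4)^m\bigl((e+1)x^e-(e+4m+5)x^{e+4}\bigr).
\]
Multiplying by the nonincreasing function $(1-x)^k$ and integrating by
parts yields
\[
(e+4m+5)M(e+4)\le(e+1)M(e).
\]
For $e\le3$ this gives $mM(e+4)\le M(e)$. For $e\ge4$ it gives
$(e+1)M(e+4)\le(e-3)M(e)$, because $m\ge7$ and
$(e+1)^2\le(e-3)(e+33)$. Thus, for $e\ge4$, the bound $M(e)\le f(e)$
implies $M(e+4)\le f(e+4)$.

It remains to check that $M(e)\le f(e)/2$ for $e=2,3$, that
$M(e)\le f(e)$ for $e=4,\dots,7$, and that $C$ is within the stated
bound. All these numbers are rational. The beta integral gives
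\[
J(e)=\int_0^1(1-x^4)^mx^e\,dx=\frac1{e+1}\prod_{i=1}^m\frac{4i}{4i+e+1},
\]
and $M(e)=\sum_{j=0}^k(-1)^j\binom kjJ(e+j)$.
Table~\ref{Table:integrals} lists the values. In each comparison the
margin exceeds the rounding error.
\end{IEEEproof}

\begin{table}
\caption{Values for Lemma~\ref{L:few}, in units of $10^{-6}$,\newline
rounded to one decimal place}
\label{Table:integrals}
\centering
\begin{tabular}{lrrrr}
\toprule
 & $k=0$ & $k=1$ & $k=2$ & required\\
 & $m=30$ & $m=17$ & $m=7$ & bound\\
\midrule
$M(2)$ & 23389.0 & 21349.9 & 19180.1 & 25000.0\\
$M(3)$ & 8064.5 & 7829.2 & 7558.1 & 8333.3\\
$M(4)$ & 3082.4 & 3217.3 & 3389.7 & 3400.0\\
$M(5)$ & 1268.4 & 1432.9 & 1663.6 & 1700.0\\
$M(6)$ & 552.5 & 678.6 & 873.5 & 1133.3\\
$M(7)$ & 252.0 & 337.5 & 483.7 & 850.0\\
\midrule
$M(0)$ & 385298.7 & 337188.7 & 292260.8 & \\
$C$ & 522229.6 & 108117.7 & 17344.5 & \\
\bottomrule
\end{tabular}
\end{table}

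\begin{IEEEproof}[Proof of Lemma~\ref{L:three}]
Write
\[
\beta(e)=\beta_3(e)=\frac6{(e+1)(e+2)(e+3)(e+4)}.
\]
We have $\beta(e)<f(e)$ for $e=2,3$. The same holds for $e\ge7$, since
$(e-3)\beta(e)$ decreases on the integers $e\ge5$ and
$4\beta(7)=1/330<a$. Deleting an entry $e$ from $D$ lowers $b_3(D)$ by at
most $\beta(e)$. Deleting an entry outside $\{4,5,6\}$ therefore strictly
increases $\Delta_3(D)$.

Suppose next that $D$ has at least three entries, all in $\{4,5,6\}$.
Deleting an entry $e$ lowers $b_3(D)$ by at most
\[
\int_0^1\!(1-x)^3(1-x^6)^2x^e\,dx=\beta(e)-2\beta(e+6)+\beta(e+12).
\]
In units of $10^{-6}$, this is less than $3124$, $1660$ and $950$ for
$e=4,5,6$. Each value is below $f(e)$, so this deletion also strictly
increases $\Delta_3(D)$.

We are left with lists of at most two entries from $\{4,5,6\}$. The empty
list gives $0$. For the others, use
$b_3(e,e')=\beta(e)+\beta(e')-\beta(e+e')$. The values of
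$10^6\Delta_3(D)$, to one decimal place, are
\[
\begin{array}{lr@{\qquad}lr@{\qquad}lr}
(4)&171.4&(4,4)&-162.2&(5,5)&318.5\\
(5)&284.1&(4,5)&105.9&(5,6)&158.1\\
(6)&57.1&(4,6)&-21.2&(6,6)&-23.1
\end{array}
\]
The unique maximum is at $(5,5)$, and its exact value is
$1/252-1/4004-a=A_3-a$.
\end{IEEEproof}

\section{Bounds for hashing over finite fields}\label{A:fields}

Let the vertex IDs lie in a field $\F$ of size $q$, whose elements are
ordered arbitrarily. The finite fields method of~\cite{BBT} uses
$h(v)=Av+B$, with $A\ne0$ and $B$ independent and uniform. The following
proof refines the division into low and high vertices used there. It
moves the threshold and treats leaves separately.

\begin{theorem}\label{T:affine}
Let $G$ be a simple undirected graph with $n$ vertices, none isolated.
The finite fields method gives $\E(R)\le(17/25+\BigO(1/q))n$ under the
original rule and $\E(R)\le(2/3+\BigO(1/q))n$ under the leaf rule. The
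implied constants are absolute.
\end{theorem}

\begin{IEEEproof}
Identify field elements with their ranks $0,\dots,q-1$. Put
$H(v)=(h(v)+U_v)/q$, where the $U_v$ are independent and uniform in
$[0,1)$. Then $H$ induces the same order as $h$, and each $H(v)$ is
uniform. For $u\ne v$ the pair $(h(u),h(v))$ is uniform over pairs of
distinct elements. Hence $(H(u),H(v))$ is within total variation distance
$1/q$ of an independent pair. Every probability estimate below involves
at most three pairs, and we suppress the resulting errors $\BigO(1/q)$.

Call $v$ \emph{low} if $H(v)<t$, and \emph{high} otherwise. The closed
neighbourhood of an inner vertex has at least three members. By
Bonferroni's inequality applied to three of them, its minimum is high
with probability at most $1-3t+3t^2$.

For the leaf rule take $t=1/3$, and let $W$ be as in the proof of
Theorem~\ref{T:half}. A representative in $W$ is either low or the high
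choice of some vertex of $W$. Their expected number is at most
$|W|/3+|W|/3$. There are at most $(n-|W|)/2$ other representatives, so
the bound follows.

For the original rule take $t=2/5$, so that $1-3t+3t^2=7/25$. Isolated
edges already satisfy the bound. Charge to each inner vertex $v$:
\begin{itemize}
\item one for each of its leaves that is a representative;
\item one if $v$ is low or precedes one of its leaves;
\item one if $r(v)$ is high.
\end{itemize}
Every remaining representative is counted at least once. If $v$ has $k$
leaves, its expected charge is at most $k/2+\pi+7/25$, where $\pi$ is the
probability of the second event.

For $k=0$ we have $\pi=2/5$, and for $k=1$ we have
$\pi=2/5+(3/5)^2/2=29/50$. For $k=2,3$, consider the event that
$H(v)\ge1-1/k$ and $v$ follows all its leaves. By a union bound it has
probability at least $1/k-k/(2k^2)=1/(2k)$, so $\pi\le1-1/(2k)$. For
$k\ge4$ we use $\pi\le1$.

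The expected charges are thus at most $0.68$, $1.36$, $2.03$ and $2.62$
for $k=0,1,2,3$, and at most $k/2+1.28$ for $k\ge4$. None of these
exceeds $17(k+1)/25$.
\end{IEEEproof}

Affine hashing cannot attain $\gamma^*$ in general. Take $q$ prime with
the usual order of residues, and a path with consecutive IDs. As
$q\to\infty$, the scaled hash values of four consecutive vertices
converge in distribution to the fractional parts $\{y+i\alpha\}$,
$i=0,\dots,3$, with $y$ and $\alpha$ independent and uniform. A given end
vertex is the minimum with limiting probability
\[
\int_0^1\min(\{\alpha\},\{2\alpha\},\{3\alpha\})\,d\alpha=\frac7{24}.
\]
Counting edges as in the proof of Theorem~\ref{T:time} gives
$\E(R)/n\to7/12>\gamma^*$ as $n,q\to\infty$, under either rule.

Polynomials of higher degree remove this obstacle. The same contrast is
known for min-wise independent hashing~\cite{BCFM,Indyk}.

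\begin{theorem}\label{T:poly}
For every $0<\delta<1$ there are $K$ and $q_0$ with the following
property. Let $q\ge q_0$, let $h$ be a uniformly random polynomial over
$\F$ of degree less than $K$, and break ties by vertex ID. Then every
simple undirected graph with $n$ vertices, none isolated, satisfies
$\E(R)\le(\gamma^*+\delta)n$ under the original rule and
$\E(R)\le(1/2+\delta)n$ under the leaf rule.
\end{theorem}

\begin{IEEEproof}
Put $\eta=\delta/5$ and choose an integer $L$ with $(1-\eta)^L\le\eta$.
Let $K=\lceil L^2/\eta\rceil$ and $q_0=K^2/\eta$. The values of $h$ at
any $K$ distinct IDs are independent and uniform.

We show that $\E(R)$ exceeds its value under full randomisation by at
most $5\eta n$. Under the leaf rule the supports are representatives
whatever $h$ is, so for that rule we count only the other
representatives. In both cases, then, every vertex we count is chosen as
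the minimum of a closed neighbourhood.

Call a vertex \emph{small} if its degree is less than $L$, and \emph{low}
if its hash value is among the first $\lceil\eta q\rceil$ elements of
$\F$. The expected number of low vertices is at most $2\eta n$. A vertex
that is not small has no low neighbour with probability at most $\eta$.
The vertices that are not small therefore choose at most $3\eta n$
distinct representatives in expectation.

Call a vertex \emph{crowded} if its closed neighbourhood contains more
than $L/\eta$ small vertices. Each small vertex lies in at most $L$
closed neighbourhoods, so at most $\eta n$ vertices are crowded.

If $v$ is not crowded, the event that some small vertex chooses $v$
depends on the order of at most $K$ vertices. Their hash values contain a
tie with probability at most $K^2/q\le\eta$. Conditional on there being
no tie, their order is uniform. The event therefore has probability at
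most $\eta$ more than under full randomisation.

The three errors add up to $5\eta n$. Theorems~\ref{T:main}
and~\ref{T:half} complete the proof.
\end{IEEEproof}

\end{document}
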